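\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}

\newcommand{\pr}{\mathsf{pr}}
\newcommand{\ep}{\mathsf{E}}
\newcommand{\var}{\mathsf{var}}
\newcommand{\tk}{\tilde{k}}
\DeclareMathOperator{\sign}{sign}

\title{A short proof of asymptotic normality for\\ generalized kernel two-sample tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized kernel two-sample tests of Song and Chen can be calibrated without resampling because their component statistics are asymptotically normal under permutation of the sample labels. Limit theorems of this kind are usually obtained by splitting the statistic into two parts, computing the permutation variance of one, and applying a combinatorial central limit theorem to the other. We give a shorter proof, under the original conditions, in which one second-moment identity shows that each statistic is close to a sum of independent variables. No moment of sampling without replacement is evaluated, and the only central limit theorem used is Lyapunov's. The argument also yields the limiting sizes of the two fast tests.
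\end{abstract}

\section{Introduction}

\subsection{Background}

Kernel methods are a standard way to decide whether two multivariate samples $X_1,\ldots,X_m$ and $Y_1,\ldots,Y_n$ come from one distribution \citep{gretton}. For a symmetric kernel $k$, the within-sample averages are
\[
\alpha=\frac{2}{m(m-1)}\sum_{i<j}k(X_i,X_j),\qquad
\beta=\frac{2}{n(n-1)}\sum_{i<j}k(Y_i,Y_j).
\]
\citet{song} observed that a difference in scale can move $\alpha$ and $\beta$ in opposite directions, so that the maximum mean discrepancy misses it. With $N=m+n$ and a constant $r$, they introduced
\[
D=\frac{m(m-1)\alpha-n(n-1)\beta}{N(N-1)},\qquad
W_r=\frac{rm\alpha+n\beta}{N},
\]
and the standardized statistics
\[
Z_D=\frac{D-\ep(D)}{\sqrt{\var(D)}},\qquad
Z_{W,r}=\frac{W_r-\ep(W_r)}{\sqrt{\var(W_r)}}.
\]
Means and variances refer to the permutation null distribution: the pooled observations are fixed, and a uniformly chosen set of $m$ of them forms the first sample. The main asymptotic result of \citet[Theorem 5]{song}, restated as Theorem~\ref{thm:main} below, gives conditions under which $Z_D$ and $Z_{W,r}$, $r\ne1$, are asymptotically standard normal. The analytic $p$-values of their tests fGPK and $\mathrm{fGPK}_{\mathrm M}$ depend on it.

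\subsection{A difficulty with permuted labels}

Two things prevent a direct use of the ordinary central limit theorem. The labels are dependent, since the sample sizes are fixed, and $W_r$ is quadratic in them. Moreover, the statistics are divided by their exact standard deviations, so an approximation must control the variance as well as the distribution.

An approximation in mean square by a sum of independent variables settles all of these points. Such an approximation turns out to be easy to verify. Each term in the square of a sum over pairs involves at most four labels, and four labels are almost independent when $N$ is large.

\subsection{Related works and our contribution}

Both $D$ and $W_r$ are double-indexed permutation statistics, whose study goes back to \citet{daniels}. \citet{zhu} extended his method of moments to symmetric arrays, under assumptions stronger than those needed here. \citet{be} split such a statistic into uncorrelated nondegenerate and degenerate parts. \citet{pham} proved a general limit theorem for the case where the former dominates, from which Theorem~\ref{thm:main} can be deduced; see also \citet[Theorem 1.2]{zhu}. Error bounds were obtained by \citet{zhao} and \citet{bc} with Stein's method.

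Song and Chen placed their proof in a separate supplement, which we have not been able to consult. We therefore compare with the shortest complete argument that we can assemble from the literature. It has three stages: doubly centre the arrays to separate the two parts; compute the permutation variance of each part; and prove a combinatorial central limit theorem for the nondegenerate part \citep{hoeffding51,hajek60,hajek61}.

We replace the three stages by one estimate, Theorem~\ref{thm:approx}, followed by Lyapunov's theorem. The estimate covers $Z_D$ and $Z_{W,r}$ together. It needs no double centring, no variance formula for a permutation statistic, and no result from \citet{song} or from the theory of permutation limits.

The tools are classical. The coupling with independent labels, and the plan of proving equivalence in mean square, are due to \citet{hajek60,hajek61}, who treated linear statistics. Closest in approach are \citet{jogdeo} and \citet{shapiro}, whose results together take a double-indexed statistic first to a weighted sum over pairs of independent variables and then to a normal limit. Sorting pairs of pairs by their overlap, as in Lemma~\ref{lem:square}, is the usual variance calculation of \citet{daniels} and \citet{hoeffding48}, and \eqref{eq:expand} below is a Hoeffding expansion in two binary variables. Our contribution is the shortcut of applying the overlap calculation once, to the whole coupling error, in a form whose two coefficients can be bounded by inspection.

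\section{A Mean-Square Approximation}

\subsection{Notation}

Write $k_{ij}$ for the kernel evaluated at the $i$th and $j$th pooled observations. These values may be any real numbers with $k_{ij}=k_{ji}$, and they may change with $N$. Throughout, $m,n\ge2$, limits are taken as $N\to\infty$ with $m/N\to p\in(0,1)$, and $q=1-p$. Let $\bar k$ be the average of $k_{ij}$ over $i\ne j$, and put
\[
\tk_{ij}=k_{ij}-\bar k\quad(i\neq j),\qquad
\tk_{i\cdot}=\sum_{j\ne i}\tk_{ij},\qquad
\sigma^2=\sum_{i}\tk_{i\cdot}^2,\qquad
\tau^2=\sum_{i<j}\tk_{ij}^2 .
\]
We take $\sigma>0$, as is implicit in Condition~\ref{c1} below. For any numbers $x_1,\ldots,x_N$,
\begin{equation}\label{eq:sums}
\sum_{i<j}\tk_{ij}=0,\qquad
\sum_{i<j}\tk_{ij}(x_i+x_j)=\sum_i\tk_{i\cdot}x_i .
\end{equation}

Let $I_i$ be the indicator that observation $i$ is assigned to the first sample, and for real $u,v$ define
\begin{align*}
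T(u,v)&=\frac1\sigma\sum_{i<j}\tk_{ij}\{uI_iI_j+v(1-I_i)(1-I_j)\}\\
&=\frac{u\,m(m-1)(\alpha-\bar k)+v\,n(n-1)(\beta-\bar k)}{2\sigma}.
\end{align*}
The expression in braces has the same mean for every pair, so $\ep\{T(u,v)\}=0$ by \eqref{eq:sums}. In particular $\ep(\alpha)=\ep(\beta)=\bar k$, and hence
\begin{equation}\label{eq:DW}
D-\ep(D)=\frac{2\sigma}{N(N-1)}\,T(1,-1),\qquad
W_r-\ep(W_r)=\frac{2\sigma}{N^2}\,T\Big(\frac{rN}{m-1},\frac{N}{n-1}\Big).
\end{equation}

\subsection{A pattern in second moments}

Call an array of random variables $V_{ij}=V_{ji}$, $1\le i\ne j\le N$, exchangeable if its joint distribution is unchanged when one permutation is applied to both indices.

\begin{lemma}\label{lem:square}
Every exchangeable array with finite second moments satisfies
\[
\ep\Big\{\Big(\sum_{i<j}\tk_{ij}V_{ij}\Big)^2\Big\}
=\sigma^2\,\ep\{V_{12}(V_{13}-V_{34})\}
+\frac{\tau^2}{4}\,\ep\{(V_{12}-V_{23}+V_{34}-V_{14})^2\}.
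\]
\end{lemma}

Supplement A contains the short calculation. Only the indices $1,2,3,4$ occur in the two coefficients, and any part of $V_{ij}$ of the form $x_i+x_j$ cancels from the second.

\subsection{Approximation with independent labels}

Following \citet{hajek60}, take independent uniform variables $U_1,\ldots,U_N$ on $(0,1)$, and realize $I_i$ as the indicator that $U_i$ is among the $m$ smallest. This generates the permutation null distribution. Let $J_i$ be the indicator that $U_i\le p$. From now on $\pr$, $\ep$ and $\var$ refer to this joint construction. The $J_i$ are independent, so
\[
S=\frac1\sigma\sum_{i}\tk_{i\cdot}(J_i-p)
\]
is a sum of independent terms, with mean $0$ and variance $pq$.

\begin{theorem}\label{thm:approx}
Let $u=u_N$ and $v=v_N$ be bounded sequences, and put $c=up-vq$. Then
\[
\ep\big[\{T(u,v)-cS\}^2\big]\le\frac{(u+v)^2\tau^2}{4\sigma^2}+o(1).
\]
\end{theorem}

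This follows from one application of Lemma~\ref{lem:square}, carried out in Supplement B.

\section{Asymptotics and Fast Tests}

\subsection{Asymptotic normality of $Z_D$ and $Z_{W,r}$}

In the present notation, the two conditions of \citet{song} read as follows.

\begin{condition}\label{c1}
For each integer $s\ge3$, $\sigma^{-s}\sum_i|\tk_{i\cdot}|^s\to0$.
\end{condition}

\begin{condition}\label{c2}
$\tau^2/\sigma^2\to0$.
\end{condition}

\begin{theorem}[Song and Chen]\label{thm:main}
Let $N\to\infty$ with $m/N\to p\in(0,1)$. If Condition~\ref{c1} holds, the permutation null distribution of $Z_D$ tends to the standard normal distribution. If Condition~\ref{c2} holds as well, so does that of $Z_{W,r}$, for every constant $r\ne1$.
\end{theorem}

Supplement C derives this from Theorem~\ref{thm:approx}.

\begin{remark}
Each hypothesis has one role. Condition~\ref{c1}, used only for $s=3$, gives Lyapunov's condition for $S$. Condition~\ref{c2} makes the bound in Theorem~\ref{thm:approx} tend to zero; it is unnecessary for $Z_D$ because there $u+v=0$. The requirement $r\ne1$ keeps the coefficient $c$ away from zero.
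\end{remark}

\subsection{Limiting sizes of fGPK and $\mathrm{fGPK}_{\mathrm M}$}

Let $\Phi$ be the standard normal distribution function, and put $p_D=2\Phi(-|Z_D|)$ and $p_{W,r}=\Phi(-Z_{W,r})$. At nominal level $a\in(0,1)$, the rejection region of fGPK is $\min(p_D,p_{W,1.2},p_{W,0.8})<a/3$, and that of $\mathrm{fGPK}_{\mathrm M}$ is $\min(p_{W,1.2},p_{W,0.8})<a/2$. Since all the statistics are approximated by multiples of the same sum $S$, we also obtain their joint limit.

\begin{corollary}\label{cor:size}
Under Conditions~\ref{c1} and~\ref{c2}, $Z_{W,r}-\sign(r-1)Z_D\to0$ in mean square for each $r\neq1$. The rejection probabilities of $\mathrm{fGPK}$ and $\mathrm{fGPK}_{\mathrm M}$ under the permutation null distribution tend to $2a/3$ and $a$, respectively.
\end{corollary}

The details are in Supplement D. For $a=0.05$ the limits are about $0.033$ and $0.05$. The empirical sizes reported by \citet{song} for $m=n=50$ range from $0.025$ to $0.044$ for fGPK and from $0.039$ to $0.056$ for $\mathrm{fGPK}_{\mathrm M}$.

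\section*{Supplementary material}

\subsection*{A\quad Proof of Lemma~\ref{lem:square}}

Let $e$ and $f$ range over the two-element subsets of $\{1,\ldots,N\}$. By exchangeability, $\ep(V_eV_f)$ depends only on $|e\cap f|$; call it $\mu_{|e\cap f|}$. Checking $|e\cap f|=0,1,2$ shows that
\[
\ep(V_eV_f)=\mu_0+(\mu_1-\mu_0)\,|e\cap f|+(\mu_2-2\mu_1+\mu_0)\,1_{e=f}.
\]
Multiply by $\tk_e\tk_f$ and sum over $e$ and $f$. Since
\[
\sum_{e,f}\tk_e\tk_f=0,\qquad
\sum_{e,f}\tk_e\tk_f\,|e\cap f|=\sum_i\Big(\sum_{e\ni i}\tk_e\Big)^2=\sigma^2,\qquad
\sum_e\tk_e^2=\tau^2,
\]
the result is $(\mu_1-\mu_0)\sigma^2+(\mu_2-2\mu_1+\mu_0)\tau^2$. The two expectations on the right of the lemma expand to $\mu_1-\mu_0$ and $4\mu_2-8\mu_1+4\mu_0$. \qed

\subsection*{B\quad Proof of Theorem~\ref{thm:approx}}

One of the sets $\{i:I_i=1\}$ and $\{i:J_i=1\}$ contains the other, so they differ in exactly $|m-\sum_iJ_i|$ elements. By symmetry, for every $i$,
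\begin{equation}\label{eq:agree}
\pr(I_i\ne J_i)=\ep\Big|\frac mN-\frac1N\sum_jJ_j\Big|
\le\Big|\frac mN-p\Big|+\Big(\frac{pq}{N}\Big)^{1/2}\to0 .
\end{equation}
Expanding about $x=y=p$ gives
\begin{equation}\label{eq:expand}
uxy+v(1-x)(1-y)=(u+v)(x-p)(y-p)+c(x+y-2p)+up^2+vq^2 .
\end{equation}
By \eqref{eq:sums} and \eqref{eq:expand}, $T(u,v)-cS=\sigma^{-1}\sum_{i<j}\tk_{ij}V_{ij}$, where
\[
V_{ij}=(u+v)(I_i-p)(I_j-p)+c(I_i-J_i)+c(I_j-J_j).
\]
This array is exchangeable, because permuting the $U_i$ permutes the pairs $(I_i,J_i)$. It remains to bound the two coefficients in Lemma~\ref{lem:square}.

For the first, \eqref{eq:agree} shows that, with probability tending to one, $I_i=J_i$ for $i=1,2,3,4$. On that event
\[
V_{12}(V_{13}-V_{34})=(u+v)^2(J_1-p)(J_2-p)(J_3-p)(J_1-J_4).
\]
The variable on the right has unconditional mean zero, since $J_2-p$ is centred and independent of the other factors. Both variables are bounded uniformly in $N$, so $\ep\{V_{12}(V_{13}-V_{34})\}\to0$.

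For the second, the terms containing $c$ cancel, leaving
\[
V_{12}-V_{23}+V_{34}-V_{14}=(u+v)(I_1-I_3)(I_2-I_4),
\]
whose square is at most $(u+v)^2$. \qed

\subsection*{C\quad Proof of Theorem~\ref{thm:main}}

Lyapunov's theorem \citep[Theorem 27.3]{billingsley} states that if, for each $N$, the variables $\xi_{N1},\ldots,\xi_{NN}$ are independent and centred, with $\sum_i\ep(\xi_{Ni}^2)=1$ and $\sum_i\ep(|\xi_{Ni}|^3)\to0$, then $\sum_i\xi_{Ni}$ is asymptotically standard normal. It applies to $S/\sqrt{pq}$, for which the sum of third absolute moments is at most $(pq)^{-3/2}\sigma^{-3}\sum_i|\tk_{i\cdot}|^3$, and this tends to zero by Condition~\ref{c1}.

By \eqref{eq:DW}, each of the two statistics equals $T/\sqrt{\ep(T^2)}$ with $T=T(u,v)$:
\begin{itemize}
\item for $Z_D$, $(u,v)=(1,-1)$, so $u+v=0$ and $c=1$;
\item for $Z_{W,r}$, $(u,v)\to(r/p,1/q)$, so $c\to r-1$, while $\tau^2/\sigma^2\to0$ by Condition~\ref{c2}.
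\end{itemize}
In both cases $c$ has a limit $c_0\ne0$, and Theorem~\ref{thm:approx} with $\ep(S^2)=pq$ gives $T-c_0S\to0$ in mean square. By the triangle inequality $\sqrt{\ep(T^2)}\to|c_0|\sqrt{pq}$, and therefore
\begin{equation}\label{eq:equiv}
\frac{T}{\sqrt{\ep(T^2)}}-\sign(c_0)\frac{S}{\sqrt{pq}}\to0\quad\text{in mean square.}
\end{equation}
Slutsky's lemma and the symmetry of the normal distribution finish the proof. \qed

\subsection*{D\quad Proof of Corollary~\ref{cor:size}}

The first assertion follows from the two cases of \eqref{eq:equiv}. Thus $(Z_D,Z_{W,1.2},Z_{W,0.8})$ tends in distribution to $(G,G,-G)$, with $G$ standard normal. By continuous mapping, both minima of $p$-values tend in distribution to $\Phi(-|G|)$, which is uniform on $(0,1/2)$. This variable falls below $a/3$ with probability $2a/3$ and below $a/2$ with probability $a$. \qed

\end{document}
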